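\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{The Largest Possibility Domains for the Random Assignment Problem with an Outside Option}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks which restrictions on preferences avoid the impossibility theorem of Bogomolnaia and Moulin (2001). Agents have an outside option and report ranked lists of acceptable objects. We call a set of lists a \emph{possibility domain} if it has a \emph{strategyproof}, \emph{ordinally efficient}, and \emph{symmetric} mechanism for every set of agents, every set of objects on offer, and all capacities.

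We prove that a possibility domain on $m$ objects contains at most $2^m$ lists. The bound is attained exactly when agents rank the objects in one common order and may accept any subset of them. On these domains, for $m\ge 3$, Probabilistic Serial is manipulable and Random Serial Dictatorship is ordinally inefficient. However, dividing the objects one at a time by the uniform rule is strategyproof, ordinally efficient, and envy-free. A common order is also necessary for every domain that lets agents omit objects from their lists and that either contains a list of all objects or satisfies an extendability condition.

Mennle and Seuken (2020) traced the impossibility to \emph{upper} and \emph{lower invariance}. We extend these axioms to arbitrary domains and determine exactly where they are compatible with ordinal efficiency and symmetry. We also exhibit a domain where they are compatible with these two properties but strategyproofness is not. One of our examples contradicts the published claim that Probabilistic Serial is strategyproof on every sequentially dichotomous domain.
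\end{abstract}

\section{Model}

We fix a set $M$ of $m$ \emph{objects} and an \emph{outside option} $0$, and we call the elements of $M\cup\{0\}$ \emph{options}. A preference order is a \emph{list} $P=(j_1,\dots,j_k)$ of $k\ge0$ distinct objects, namely the acceptable objects from best to worst. For two options, we write $P:j\succ j'$ if $j$ occurs in the sequence $(j_1,\dots,j_k,0)$ and $j'$ occurs later in it or not at all. The \emph{upper sets} of $P$ are the sets $\{j_1,\dots,j_l\}$ with $1\le l\le k$. A \emph{domain} $\D$ is a nonempty set of lists.

A \emph{market} consists of a set $N$ of $n$ \emph{agents}, a set $M'\subseteq M$ of objects on offer, and a positive integer \emph{capacity} $q_j$ for each $j\in M'$. Each agent $i$ reports a list $P_i$ from $\D$, with the objects outside $M'$ deleted. The reports form a \emph{profile} $(P_i,P_{-i})$.

An \emph{assignment} at a profile is a nonnegative matrix $x=(x_{i,j})_{i\in N,j\in M'}$ such that
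\[
\sum_{j\in M'}x_{i,j}\le1,\qquad \sum_{i\in N}x_{i,j}\le q_j,\qquad x_{i,j}=0\text{ if $i$ does not list $j$.}
\]
Every such matrix is generated by a lottery over deterministic assignments (Budish et al., 2013). We write $x_{i,0}=1-\sum_{j\in M'} x_{i,j}$ and $x_i(U)=\sum_{j\in U}x_{i,j}$. Object $j$ is \emph{exhausted} if $\sum_i x_{i,j}=q_j$. A \emph{mechanism} $\varphi$ for a market selects an assignment at every profile.

Under \emph{Probabilistic Serial (PS)}, time runs from $0$ to $1$, and each agent consumes at unit speed the best object on its list that is not yet exhausted, if there is one. Under \emph{Random Serial Dictatorship (RSD)}, the agents choose in a uniformly random order.

\section{Properties of Mechanisms and Domains}

\subsection{Ordinal Efficiency}

\begin{definition}[Dominance and Ordinal Efficiency]
A vector $x_i$ \emph{dominates} $y_i$ at $P_i$ if $x_i(U)\ge y_i(U)$ for every upper set $U$ of $P_i$. An assignment $x$ is \emph{ordinally efficient} if there is no assignment $y\ne x$ such that $y_i$ dominates $x_i$ at $P_i$ for all $i$. A mechanism is ordinally efficient if all assignments that it selects are.
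\end{definition}

An ordinally efficient assignment $x$ has the following two properties. If either failed, shifting a small amount of probability would produce a dominating assignment.
\begin{description}
\item[(E1)] If $i$ lists $j$, and $x_{i,j'}>0$ for an option $j'$ with $P_i:j\succ j'$, then $j$ is exhausted.
\item[(E2)] There is no cycle of distinct agents in which each agent receives, with positive probability, an object that the next agent prefers to the object that it contributes to the cycle.
\end{description}

\subsection{Incentive Properties}

\begin{definition}[Strategyproofness]
$\varphi$ is \emph{strategyproof} if $\varphi_i(P_i,P_{-i})$ dominates $\varphi_i(P_i',P_{-i})$ at $P_i$ for all agents $i$, all profiles $(P_i,P_{-i})$, and all reports $P_i'$.
\end{definition}

A \emph{swap} exchanges two consecutive objects of a list, or adds or removes a last object. We regard the latter as exchanging that object with $0$. Mennle and Seuken (2021) impose three axioms on swaps.
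\begin{itemize}
\item \emph{Upper invariance}: the agent's probabilities for the options above the swapped pair do not change.
\item \emph{Lower invariance}: the same holds for the options below the pair.
\item \emph{Swap monotonicity}: either the agent's assignment does not change, or the promoted option becomes strictly more likely and the demoted option strictly less likely.
\end{itemize}
A restricted domain may contain few swaps or none. We therefore combine the first two axioms in a form that does not refer to swaps. It corresponds to the localizedness of Gibbard (1977).

\begin{definition}[Invariance]
$\varphi$ is \emph{invariant} if $\varphi_i(P_i,P_{-i})(U)=\varphi_i(P_i',P_{-i})(U)$ whenever $U$ is an upper set of both $P_i$ and $P_i'$.
\end{definition}

Strategyproofness implies invariance, and invariance implies upper and lower invariance. On the domain of all lists, upper and lower invariance together also imply invariance, because two lists with a common upper set $U$ are linked by swaps that keep $U$ on top.

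\subsection{Fairness Properties}

\begin{definition}[Symmetry and Envy-freeness]
$\varphi$ is \emph{symmetric} if agents who report the same list receive the same assignment. It is \emph{envy-free} if, at every profile, the assignment of each agent $i$ dominates that of every other agent at $P_i$.
\end{definition}

Envy-freeness implies symmetry.

\subsection{Properties of Domains}

\begin{definition}[Possibility Domain]
$\D$ \emph{admits} a collection of properties if every market has a mechanism with all of them. $\D$ is a \emph{possibility domain} if it admits strategyproofness, ordinal efficiency, and symmetry.
\end{definition}

\begin{definition}[Common Order]
For a strict order $\rhd$ on $M$, let $\D_\rhd$ consist of the $2^m$ lists that arrange some subset of $M$ according to $\rhd$. A domain \emph{has a common order} if it is contained in some $\D_\rhd$.
\end{definition}

For example, all agents may prefer earlier appointments while each is free only at certain times. Or all may agree on the quality of the objects while each is compatible with only some of them.

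\begin{definition}[Fork]
A \emph{fork} consists of two objects $a,b$, a third option $c$, and lists $P,Q,R$ with
\[
P:a\succ b\succ c,\qquad Q:b\succ a\succ c,\qquad R:a\succ c\succ b.
\]
\end{definition}

The simplest fork has $c=0$ and the lists $(a,b)$, $(b,a)$, and $(a)$. Deleting objects from all lists of a domain cannot create a fork.

\begin{definition}[Omission and Extendability]
$\D$ is \emph{closed under omission} if deleting an object from a list in $\D$ always gives a list in $\D$. It is \emph{extendable} if, whenever $a,b,c$ are distinct objects and $(a,b),(b,c)\in\D$, there is an object $z$ with $(a,b,z)\in\D$.
\end{definition}

Extendability holds, for instance, if some object of last resort is only ever ranked last and can be appended to every list that does not contain it.

\section{Prior Results}

The first two results concern $n\ge4$ agents, $n$ objects of unit capacity, no outside option, and unrestricted rankings.

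\begin{theorem*}[Bogomolnaia and Moulin, 2001]
No mechanism is strategyproof, ordinally efficient, and symmetric.
\end{theorem*}

\begin{theorem*}[Mennle and Seuken, 2020]
No mechanism is upper invariant, lower invariant, ordinally efficient, and symmetric.
\end{theorem*}

The second theorem refines the first, since on the unrestricted domain strategyproofness is equivalent to the three axioms on swaps (Mennle and Seuken, 2021). The impossibility persists for single-peaked preferences (Kasajima, 2013), even with a common peak (Chang and Chun, 2017). With an outside option, it persists when ordinal efficiency is weakened to non-wastefulness (Martini, 2016), and Basteck and Ehlers (2026) quantify the unavoidable waste.

The closest positive result concerns agents who differ only in their deadlines.

\begin{theorem*}[Bogomolnaia and Moulin, 2002]
With unit capacities, on the domain of the $m+1$ initial segments of one ranking, PS is the unique strategyproof, ordinally efficient, and symmetric mechanism.
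\end{theorem*}

Liu and Zeng (2019) study domains of complete rankings that are connected by swaps. They show that possibility requires commonly ordered tiers of at most two objects, and that PS is then the only solution. Their 2017 working paper reaches the same conclusions in an extension with outside options. Liu (2020) states that PS is strategyproof on the larger \emph{sequentially dichotomous} domains, a claim to which we return in Example~\ref{ex:ps}. In all of these positive results, the mechanism is PS.

Our proofs use only the following known result about these mechanisms, in which the outside option is treated as an object of capacity $n$.

\begin{theorem*}[Bogomolnaia and Moulin, 2001; Kojima and Manea, 2010; Mennle and Seuken, 2021]
In every market, PS is ordinally efficient, envy-free, and swap monotonic.
\end{theorem*}

\section{A New Possibility Result and Its Limits}

Mennle and Seuken (2020) showed that the two invariance axioms alone are enough for the impossibility. This leads to two questions. On which domains do these axioms conflict with efficiency and symmetry? And where they do not, can strategyproofness be attained?

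We begin with a mechanism for agents with a common order (Theorem~\ref{thm:su}). We then answer the first question completely (Theorem~\ref{thm:fork}) and deduce that the domains $\D_\rhd$ are the largest possibility domains (Theorem~\ref{thm:size}). The answer to the second question is no in general (Theorem~\ref{thm:cycle}). Together, these results characterize the possibility domains within a broad class (Theorem~\ref{thm:char}).

\subsection{A Possibility Result for a Common Order}

Number the objects on offer $1,2,\dots$ from best to worst according to $\rhd$, and let $N_j$ be the set of agents who list $j$. The \emph{Serial Uniform mechanism (SU)} processes the objects in this order. Every agent starts with the \emph{residual demand} $d_i^0=1$. At object $j$, let $\lambda_j$ be the largest $\lambda\in[0,1]$ with
\[
\sum_{i\in N_j}\min\{d_i^{j-1},\lambda\}\le q_j .
\]
Set $x_{i,j}=\min\{d_i^{j-1},\lambda_j\}$ for $i\in N_j$ and $x_{i,j}=0$ otherwise, and let $d_i^j=d_i^{j-1}-x_{i,j}$. If $\lambda_j<1$, then $j$ is exhausted. If $\lambda_j=1$, then every agent in $N_j$ receives its entire residual demand.

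Each step applies the uniform rule of Sprumont (1991). Equal division object by object, without the unit demand constraint, appears as a benchmark in Ortega (2020). The difference from PS is that an agent's share of an object is not reduced on account of better objects it has received, unless its demand is met.

\begin{theorem}\label{thm:su}
On $\D_\rhd$, SU is strategyproof, ordinally efficient, and envy-free in every market.
\end{theorem}

\begin{proof}
Let $x$ be the assignment that SU selects at some profile. Every upper set of an agent $i$ has the form $U=\{j\le k: i\in N_j\}$. If $x_i(U)<1$, then $i$'s residual demand is still positive after object $k$, so
\begin{equation}\label{eq:cap}
x_{i,j}=\lambda_j\quad\text{for all }j\in U.
\end{equation}

\begin{description}
\item[Envy-freeness:] No agent receives more than $\lambda_j$ of object $j$. Hence either $x_i(U)=1$, or \eqref{eq:cap} gives $x_i(U)\ge x_r(U)$ for all agents $r$.

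\item[Ordinal efficiency:] Let $y$ be an assignment such that $y_i$ dominates $x_i$ for all $i$, and suppose that $y$ and $x$ agree on all objects before $j$. Then $y_{i,j}\ge x_{i,j}$ for all $i\in N_j$. None of these inequalities can be strict, because $x$ either exhausts $j$ or meets the residual demand of everyone in $N_j$. By induction, $y=x$.

\item[Strategyproofness:] Fix $i$ and an upper set $U=\{j\le k:i\in N_j\}$ of its true list. Mark with a tilde all quantities that arise when $i$ misreports. We must show $\tilde x_i(U)\le x_i(U)$. We may assume $x_i(U)<1$, so that \eqref{eq:cap} holds. With $t^+=\max\{t,0\}$, define
\[
\Phi_j=\sum_{r\ne i}\bigl(d_r^j-\tilde d_r^j\bigr)^+ +\sum_{l\in U,\ l\le j}\bigl(\tilde x_{i,l}-x_{i,l}\bigr).
\]
We show that $\Phi_j\le\Phi_{j-1}$ for $1\le j\le k$. Since $\Phi_0=0$, this yields $\tilde x_i(U)-x_i(U)\le\Phi_k\le0$.

In the first sum, only the terms of agents $r\in N_j$ can change at step $j$. For such an agent, write $d=d_r^{j-1}$ and $\tilde d=\tilde d_r^{j-1}$.
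\begin{enumerate}
\item Suppose $\tilde\lambda_j\le\lambda_j$. Then
\[
d_r^j-\tilde d_r^j=(d-\lambda_j)^+-(\tilde d-\tilde\lambda_j)^+\le(d-\tilde d)^+,
\]
so the first sum does not increase. If $j\in U$, then $\tilde x_{i,j}\le\tilde\lambda_j\le\lambda_j=x_{i,j}$, so the second sum does not increase either.

\item Suppose $\tilde\lambda_j>\lambda_j$. We claim that
\begin{equation}\label{eq:step}
\bigl(d_r^j-\tilde d_r^j\bigr)^+\le(d-\tilde d)^+ +\tilde x_{r,j}-x_{r,j}.
\end{equation}
This is immediate if $\tilde x_{r,j}\ge x_{r,j}$. Otherwise $\tilde x_{r,j}<x_{r,j}\le\lambda_j<\tilde\lambda_j$, which forces $\tilde x_{r,j}=\tilde d<d$. Both sides of \eqref{eq:step} then equal $d-x_{r,j}$.

Since $\lambda_j<1$, the assignment $x$ exhausts $j$. Summing \eqref{eq:step}, the first sum therefore increases by at most
\[
\sum_{r\ne i}(\tilde x_{r,j}-x_{r,j})\le x_{i,j}-\tilde x_{i,j}.
\]
If $j\in U$, this bound cancels against the new term of the second sum. If $j\notin U$, then $x_{i,j}=0$ and the bound is at most $0$.\qedhere
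\end{enumerate}
\end{description}
\end{proof}

Theorem~\ref{thm:su} enlarges the domain of Bogomolnaia and Moulin (2002) from $m+1$ lists to $2^m$. Neither of the standard mechanisms works on the larger domain.

\begin{example}\label{ex:ps}
Take three objects $a\rhd b\rhd c$ of unit capacity. At the profile $(a,c),(b,c),(a),(b)$, RSD violates (E1). It leaves $c$ unassigned if agents 1 and 2 choose first, and it leaves one of these two agents unassigned if they choose last.

Next, consider the profile $(a,b,c),(a,c),(a,c),(b)$. Under PS, the objects are exhausted at times $1/3$, $2/3$, and $7/9$. If agent 1 reports $(b,c)$ instead, they are exhausted at times $1/2$, $1/2$, and $5/6$. With columns $a,b,c,0$, the two assignments are
\[
\begin{pmatrix}
1/3&1/3&1/9&2/9\\
1/3&0&4/9&2/9\\
1/3&0&4/9&2/9\\
0&2/3&0&1/3
\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}
0&1/2&1/3&1/6\\
1/2&0&1/3&1/6\\
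1/2&0&1/3&1/6\\
0&1/2&0&1/2
\end{pmatrix}.
\]
The misreport lowers agent 1's probability of being unassigned from $2/9$ to $1/6$, so PS is not strategyproof. Under SU, the truthful report gives agent 1 the vector $(1/3,1/2,1/6,0)$.
\end{example}

The last column of both matrices sums to $1$. The same calculation therefore applies without an outside option, with a fourth object $d$ of unit capacity in its place. The four rankings become $abcd$, $acdb$, $acdb$, and $bdca$, and the misreport becomes $bcda$.

In the description of Liu (2016), a sequentially dichotomous domain is obtained by repeatedly dividing a set of objects into two parts and letting each agent choose which part to rank above the other. All of the rankings above arise from the divisions $\{a\}\,|\,\{b,c,d\}$, $\{b\}\,|\,\{c,d\}$, and $\{c\}\,|\,\{d\}$. Thus PS is not strategyproof on every such domain, contrary to the claim in Liu (2016, 2020).

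\subsection{The Domains That Admit Invariance}

We first describe the structure of domains without forks. Let $U$ be a common upper set of two lists $P$ and $Q$. Call a pair of objects in $U$ \emph{inverted} if $P$ and $Q$ order it differently. The \emph{blocks} are the connected components of the graph on $U$ whose edges are the inverted pairs.

\begin{lemma}\label{lem:blocks}
The blocks can be numbered $K_1,\dots,K_t$ so that both $P$ and $Q$ rank all of $K_s$ above all of $K_{s+1}$. Suppose moreover that $P$ and $Q$ belong to a domain $\D$ without forks. Then every $R\in\D$ lists all of $K_s$ or none of it, and $R$ ranks no object outside $K_1\cup\dots\cup K_s$ between two members of $K_s$.
\end{lemma}

\begin{proof}
Let $\{a,b\}$ be an inverted pair in a block $K$, and let $c\in U\setminus K$. The lists $P$ and $Q$ agree on $\{a,c\}$ and on $\{b,c\}$. If $c$ lay between $a$ and $b$ in one of them, they would also agree on $\{a,b\}$. Hence $c$ lies above both or below both. By connectedness, $c$ lies on the same side of all of $K$, and this side is the same in $P$ and $Q$. This proves the first statement.

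Now let $\{a,b\}\subseteq K_s$ be inverted, and let $c$ be any option outside $K_1\cup\dots\cup K_s$. Both $P$ and $Q$ rank $c$ below $a$ and $b$. A list $R$ that ranks $c$ between $a$ and $b$ would therefore complete a fork. Taking $c=0$ shows that $R$ lists both of $a,b$ or neither. The remaining statements follow by connectedness.
\end{proof}

\begin{theorem}\label{thm:fork}
For every domain $\D$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\D$ admits invariance, ordinal efficiency, and symmetry.
\item[(b)] $\D$ contains no fork.
\item[(c)] PS is invariant on $\D$ in every market.
\end{enumerate}
\end{theorem}

\begin{proof}
Since PS is ordinally efficient and symmetric, (c) implies (a).

\medskip\noindent\emph{(b) implies (c).} Fix a market and the reports of all agents except $i$. Let $P$ and $Q$ be two reports of $i$ with a common upper set $U$ and blocks $K_1,\dots,K_t$. We compare the two runs of PS. Let $\tau_s$ be the time at which $K_1\cup\dots\cup K_s$ is exhausted, with $\tau_s=1$ if this does not happen earlier and $\tau_0=0$. We show by induction that $\tau_s$ is the same in both runs and that, if $\tau_s<1$, the remaining supplies at time $\tau_s$ are the same as well.

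Assume this for $s-1$, with $\tau_{s-1}<1$. From time $\tau_{s-1}$ on, the earlier blocks can be deleted from all lists. By Lemma~\ref{lem:blocks}, every list then either avoids $K_s$ or contains it as a consecutive segment. An agent who begins to consume from $K_s$ thus continues to do so until all of $K_s$ is exhausted. We may therefore replace $K_s$ by a single object whose supply is the total remaining supply of $K_s$. This object is at the top of $i$'s list in both runs, so the runs coincide until it is exhausted. This completes the induction.

In each run, agent $i$ consumes from $U$ exactly until time $\tau_t$. Its probability for $U$ is therefore the same under both reports.

\medskip\noindent\emph{(a) implies (b).} Suppose that $a,b,c$ and $P,Q,R$ form a fork. Choose any capacities $q_a,q_b$, and take $n=2(q_a+q_b)$ agents. Offer $a$ and $b$, and if $c\ne0$, also offer $c$ with capacity $n$. Suppose that $\varphi$ is invariant, ordinally efficient, and symmetric in this market. We use only the reports $P$, $Q$, and $R$.

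\begin{description}
\item[Step 1:] \emph{If at least $n-1$ agents report $P$ or $Q$, then $a$ and $b$ are exhausted. An agent who reports $R$ never receives $b$.}

If $a$ or $b$ were not exhausted, then by (E1) those $n-1$ agents would receive $a$ or $b$ with certainty. This is impossible because $n-1>q_a+q_b$. For the second claim, if $c=0$, then $R$ does not list $b$. If $c\neq0$ and the agent receives $b$ with positive probability, then $c$ is not exhausted, contrary to (E1).

\item[Step 2:] \emph{If all agents report $P$ or $Q$, each has probability $1/2$ for $\{a,b\}$.}

We use induction on the number of agents who report $Q$. Each of them has probability $1/2$, by invariance and the induction hypothesis. By Step 1 and symmetry, the other agents share the rest of $a$ and $b$ equally, which gives each of them $1/2$.

\item[Step 3:] \emph{If $k\ge1$ agents report $P$ and the others report $Q$, each of the $k$ agents receives $a$ with probability $\min\{1/2,q_a/k\}$.}

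If the $k$ agents do not receive $b$, each has probability $1/2$ for $a$, and feasibility gives $1/2\le q_a/k$. If they do receive $b$, then by (E2) no other agent receives $a$. Each then has probability $q_a/k$ for $a$, and this is at most $1/2$ by Step 2.

\item[Step 4:] For $S\subseteq N\setminus\{1\}$, let agent 1 report $R$, let the members of $S$ report $P$, and let all others report $Q$. Let $g_i(S)$ be agent $i$'s probability for $\{a,b\}$ at this profile. Since $\{a\}$ is an upper set of both $P$ and $R$, Steps 1 and 3 give
\[
g_1(S)=\min\Bigl\{\frac12,\frac{q_a}{|S|+1}\Bigr\}.
\]
For $i\ne1$, invariance says that $g_i(S)$ does not depend on whether $i\in S$. Hence $\sum_S(-1)^{|S|}g_i(S)=0$. By Step 1, $\sum_{i\in N}g_i(S)$ is constant, so the alternating sum of $g_1$ vanishes too.

Put $f(k)=(k-2q_a)^+$. Subtracting $g_1$ from $1/2$ and grouping terms by $k=|S|+1$, we obtain
\[
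0=\sum_{k=1}^n(-1)^k\binom{n-1}{k-1}\frac{f(k)}{2k}
=\frac1{2n}\sum_{k=0}^n(-1)^k\binom nk f(k).
\]
The second difference $f(k)-2f(k+1)+f(k+2)$ equals $1$ at $k=2q_a-1$ and $0$ at all other integers. The last sum is therefore
\[
\sum_{k=0}^{n-2}(-1)^k\binom{n-2}{k}\bigl(f(k)-2f(k+1)+f(k+2)\bigr)=-\binom{n-2}{2q_a-1}.
\]
This is nonzero because $1\le 2q_a-1\le n-3$, a contradiction.\qedhere
\end{description}
\end{proof}

The proof applies to arbitrary capacities $q_a$ and $q_b$, so a fork remains an obstruction in large markets. For unit capacities, it needs four agents.

Forks are a variant of the elevating property of Liu and Zeng (2019). Step 2 is closely related to the analysis of two objects by Ben Zaquen and Holzman (2026). The alternating sum in Step 4 is borrowed from the proof that Groves mechanisms cannot balance the budget (Walker, 1980).

\subsection{The Largest Possibility Domains}

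\begin{theorem}\label{thm:size}
Every possibility domain contains at most $2^m$ lists. The possibility domains with exactly $2^m$ lists are the domains $\D_\rhd$. Both statements remain true if strategyproofness is weakened to invariance.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:su}, each $\D_\rhd$ is a possibility domain. By Theorem~\ref{thm:fork}, it remains to show that a domain $\D$ without forks has at most $2^m$ lists, with equality only if $\D=\D_\rhd$ for some $\rhd$.

\begin{description}
\item[Step 1:] \emph{If a set $\mathcal E$ of lists contains no fork and each of its members lists exactly the objects of a set $C\neq\emptyset$, then $|\mathcal E|\le2^{|C|-1}$.}

We use induction on $|C|$. If no two members of $\mathcal E$ begin with the same object, then $|\mathcal E|\le|C|\le2^{|C|-1}$. Otherwise, let $P\ne Q$ begin with the same object, and form their blocks for $U=C$. The first object is a block by itself, so some block $K$ satisfies $2\le|K|<|C|$.

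We claim that $K$ is a consecutive segment of every $R\in\mathcal E$. By Lemma~\ref{lem:blocks}, we need only consider objects $c$ that $P$ and $Q$ rank above $K$. If $R$ ranks such a $c$ between two members of $K$, then by connectedness it ranks $c$ between the members of an inverted pair. After exchanging the names of $P$ and $Q$ if necessary, we have
\[
P:c\succ a\succ b,\qquad R:a\succ c\succ b,\qquad Q:c\succ b\succ a .
\]
This is a fork on the objects $c,a$ with third option $b$, which proves the claim.

Consequently, a member of $\mathcal E$ is determined by its restrictions to $K$ and to $(C\setminus K)\cup\{j\}$, where $j$ is any fixed object in $K$. Both sets are smaller than $C$. The induction hypothesis gives $|\mathcal E|\le2^{|K|-1}2^{|C|-|K|}=2^{|C|-1}$.

\item[Step 2:] Join two objects by an edge if $\D$ contains two lists that include both objects and order them differently. Let $C_1,\dots,C_t$ be the components of this graph on $M$.

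A list that includes only one end of an edge would complete a fork with $c=0$. Every list thus includes all of $C_s$ or none of it. By Step 1, the lists in $\D$ have at most $1+2^{|C_s|-1}$ different restrictions to $C_s$. Two objects from different components are ordered in the same way by all lists that include both, so a list is determined by its restrictions to the components. Hence
\[
|\D|\le\prod_{s=1}^t\bigl(1+2^{|C_s|-1}\bigr)\le\prod_{s=1}^t2^{|C_s|}=2^m.
\]
Equality requires that all components are singletons and that every subset of $M$ is listed by some member of $\D$. No two lists then disagree on a pair that both include. Taking $\rhd$ to be the order of the list that includes all of $M$, we get $\D=\D_\rhd$.\qedhere
\end{description}
\end{proof}

The bound requires no richness assumption on the domain. In particular, adding any list to $\D_\rhd$ restores the impossibility.

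\subsection{An Impossibility Result without a Fork}

A domain can lack a common order even though no two of its lists rank a pair of acceptable objects in opposite ways. Such a domain has no fork, so any obstruction must come from something other than invariance.

\begin{theorem}\label{thm:cycle}
Let $r\ge1$, let $a,b,c_1,\dots,c_r,z$ be distinct objects, and put $c_0=b$ and $c_{r+1}=a$. Suppose that $\D$ contains the lists
\[
(a,b,z),\qquad(b,z),\qquad\text{and}\qquad(c_s,c_{s+1}),\ (c_s)\quad\text{for }0\le s\le r.
\]
Then $\D$ is not a possibility domain.
\end{theorem}

\begin{proof}
Put $h=r+8$, $L=4h(r+2)$, and $\varepsilon=h/L$. Note that $(r+1)\varepsilon<1/4$. We offer the objects named in the theorem, with capacities
\[
q_a=6,\qquad q_z=1,\qquad q_{c_s}=L/2+(s+1)h\quad(0\le s\le r).
\]
There are $h$ \emph{main agents}: a group $A$ of seven agents with the list $(a,b,z)$, and one agent $i_s$ with the list $(c_s,c_{s+1})$ for each $0\le s\le r$. For each such $s$, there are also $L-1$ \emph{background agents} with the list $(c_s)$, whose reports remain fixed throughout. Suppose that $\varphi$ is strategyproof, ordinally efficient, and symmetric in this market.

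\begin{description}
\item[Step 1:] \emph{Let $0\le s\le r$. Whatever the other main agents report, a main agent whose report begins with $c_s$ receives $c_s$ with a probability $p$ that satisfies}
\[
\tfrac12+s\varepsilon<p\le\tfrac12+(s+1)\varepsilon .
\]
By invariance, we may assume that the agent reports $(c_s)$. By symmetry, the $L-1$ background agents for $c_s$ then also receive $p$. Hence $Lp\le q_{c_s}$, which is the upper bound. In particular, $p<1$, so $c_s$ is exhausted by (E1). The other main agents hold at most $h-1$ units of it. Hence $Lp>q_{c_s}-h$, which is the lower bound.

\item[Step 2:] \emph{At the truthful profile, each $i_s$ receives $c_{s+1}$ with positive probability.}

By Step 1, agent $i_s$ receives $c_s$ with probability at most $\frac12+(s+1)\varepsilon$. By strategyproofness, it suffices to find a report that gives it a larger probability for $c_{s+1}$. For $s<r$, the report $(c_{s+1})$ does so by Step 1.

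For $s=r$, consider the report $(a,b,z)$. Eight agents then report this list, and nobody else lists $a$. By (E1) and symmetry, each of them receives $a$ with probability $6/8$, which exceeds $\frac12+(r+1)\varepsilon$.

\item[Step 3:] \emph{At the truthful profile, some member of $A$ is unassigned with positive probability.}

By Step 2, each $i_s$ holds a share of $c_{s+1}$ but prefers $c_s$. A member of $A$ who held a share of $b=c_0$ would prefer $a=c_{r+1}$ and close a cycle, contrary to (E2). The members of $A$ therefore receive only $a$ and $z$. Since $i_r$ holds some of $a$, their total is less than $q_a+q_z=7$. Let agent 1 be a member of $A$ whose total is less than $1$.

\item[Step 4:] \emph{If agent 1 reports $(b,z)$, it is assigned with certainty.}

By Step 1, agent 1 then holds more than $1/2$ of $b$, and $i_r$ holds more than $1/2$ of $c_r$. Thus agent 1 holds less than $1/2$ of $z$, and $i_r$ holds less than $1/2$ of $a$.

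Suppose that agent 1 is unassigned with positive probability. Then $z$ is exhausted by (E1), so the other six members of $A$ hold more than $1/2$ of $z$ in total. By (E1) again, $a$ is exhausted, so they hold more than $11/2$ of $a$. These six agents then hold more than six units, which is impossible.
\end{description}
By Steps 3 and 4, the misreport raises agent 1's probability for its upper set $\{a,b,z\}$. This contradicts strategyproofness.
\end{proof}

The smallest instance has four objects. Let $\D$ consist of $(a,b,z)$, $(b,c)$, $(c,a)$, and all lists obtained from them by omission. This domain has no fork. By Theorem~\ref{thm:fork}, PS is therefore upper invariant and lower invariant on it in every market, in addition to being swap monotonic, ordinally efficient, and envy-free. Yet by Theorem~\ref{thm:cycle}, some market has no strategyproof, ordinally efficient, and symmetric mechanism at all. On restricted domains, the obstruction identified by Mennle and Seuken (2020) is thus not the only one.

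\subsection{A Characterization of Possibility Domains}

\begin{theorem}\label{thm:char}
Let $\D$ be closed under omission, and suppose that $\D$ is extendable or contains a list of all objects. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $\D$ admits strategyproofness, ordinal efficiency, and symmetry.
\item[(b)] $\D$ admits strategyproofness, ordinal efficiency, and envy-freeness.
\item[(c)] $\D$ has a common order.
\end{enumerate}
If $\D$ contains a list of all objects, the equivalence also holds separately in each market with all objects on offer, unit capacities, and $n\ge4$.
\end{theorem}

\begin{proof}
In every market, (c) implies (b) by Theorem~\ref{thm:su}, and (b) implies (a). We now suppose that (c) fails and show that (a) fails.

\begin{description}
\item[A list of all objects:] Some list reverses a pair $a,b$ relative to this list. By omission, $\D$ contains the fork $(a,b)$, $(b,a)$, $(a)$, as well as the empty list. In a market with all objects on offer, unit capacities, and $n\ge4$, let $n-4$ agents report the empty list. The proof of Theorem~\ref{thm:fork}, with $q_a=q_b=1$, gives a contradiction for the other four agents.

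\item[Extendability:] Draw an arc $j\to j'$ whenever $(j,j')\in\D$. By omission, there is such an arc whenever some list includes both objects with $j$ first. If this graph were acyclic, any linear order extending it would be a common order. Hence it has a cycle, and we take a shortest one.

If this cycle has length two, then $\D$ contains a fork as above, and Theorem~\ref{thm:fork} applies. Otherwise, write it as
\[
a\to b\to c_1\to\dots\to c_r\to a,\qquad r\ge1.
\]
By extendability, $(a,b,z)\in\D$ for some object $z$, and by omission there is an arc $a\to z$. If $z$ were one of $c_1,\dots,c_r$, this arc would give a shorter cycle. Thus $z$ is not on the cycle. By omission, $\D$ contains all lists required in Theorem~\ref{thm:cycle}, so it is not a possibility domain.\qedhere
\end{description}
\end{proof}

For the domains in Theorem~\ref{thm:char}, agents may differ arbitrarily in which objects they accept, but they must agree on how to order them. Whenever the three requirements of Bogomolnaia and Moulin (2001) can be met in all markets on such a domain, SU meets them and is also envy-free.

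Theorems~\ref{thm:fork} and~\ref{thm:size} apply to all domains, but we do not characterize strategyproofness on all domains. Outside the class in Theorem~\ref{thm:char}, a common order remains sufficient, and the absence of forks and of the configuration in Theorem~\ref{thm:cycle} remains necessary. We leave the cases in between open. In particular, we do not know whether some mechanism other than PS is strategyproof, ordinally efficient, and symmetric on each sequentially dichotomous domain. We also do not claim that SU is the only such mechanism on $\D_\rhd$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Basteck, C., and L. Ehlers (2026). Strategy-proof and minimally wasteful random assignment. arXiv:2608.27261.
\item Ben Zaquen, M., and R. Holzman (2026). The domain of RSD characterization by efficiency, symmetry, and strategy-proofness. arXiv:2602.01224.
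\item Bogomolnaia, A., and H. Moulin (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory} 100.
\item Bogomolnaia, A., and H. Moulin (2002). A simple random assignment problem with a unique solution. \emph{Economic Theory} 19.
\item Budish, E., Y.-K. Che, F. Kojima, and P. Milgrom (2013). Designing random allocation mechanisms: Theory and applications. \emph{American Economic Review} 103.
\item Chang, H.-I., and Y. Chun (2017). Probabilistic assignment of indivisible objects when agents have the same preferences except the ordinal ranking of one object. \emph{Mathematical Social Sciences} 90.
\item Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. \emph{Econometrica} 45.
\item Kasajima, Y. (2013). Probabilistic assignment of indivisible goods with single-peaked preferences. \emph{Social Choice and Welfare} 41.
\item Kojima, F., and M. Manea (2010). Incentives in the probabilistic serial mechanism. \emph{Journal of Economic Theory} 145.
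\item Liu, P. (2016). Strategy-proofness of the probabilistic serial rule on sequentially dichotomous domains. Working paper, Singapore Management University.
\item Liu, P. (2020). Random assignments on sequentially dichotomous domains. \emph{Games and Economic Behavior} 121.
\item Liu, P., and H. Zeng (2019). Random assignments on preference domains with a tier structure. \emph{Journal of Mathematical Economics} 84. Working paper version: Singapore Management University, 2017.
\item Martini, G. (2016). Strategy-proof and fair assignment is wasteful. \emph{Games and Economic Behavior} 98.
\item Mennle, T., and S. Seuken (2020). Two new impossibility results for the random assignment problem. arXiv:2007.07100.
\item Mennle, T., and S. Seuken (2021). Partial strategyproofness: Relaxing strategyproofness for the random assignment problem. \emph{Journal of Economic Theory} 191.
\item Ortega, J. (2020). Multi-unit assignment under dichotomous preferences. \emph{Mathematical Social Sciences} 103.
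\item Sprumont, Y. (1991). The division problem with single-peaked preferences: A characterization of the uniform allocation rule. \emph{Econometrica} 59.
\item Walker, M. (1980). On the nonexistence of a dominant strategy mechanism for making optimal public decisions. \emph{Econometrica} 48.
\end{list}

\end{document}
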